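# Confidence Bands for the Intensity of a Point Process With Unknown Short-Range or Repulsive Dependence

Claude

*Autonomous unpublished manuscript*

Confidence bands with finite-sample coverage are constructed for the intensity of a nonstationary point process, from one realization and without fitting a model of dependence. They are calibrated by the roughness of the kernel estimate itself. For strongly Rayleigh processes, which include Poisson and Hermitian determinantal processes, and for bounded clusters built on them, a single band covers the expected estimate with no condition on the intensity. On a grid, its expected width at each such process is within a constant factor of the least possible for any valid band, provided that the expected estimate is no rougher than the noise. Another band, with an empirical bandwidth, covers the intensity itself, given a smoothness bound, a one-sided mixing condition, and a centering condition. For dense patterns its width has optimal order at every stationary strongly Rayleigh process, apart from a logarithmic factor for the most rigid ones. That order can be polynomially smaller than in the Poisson case. The bands have constant width and are conservative.

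KEY WORDS: Adaptation; Determinantal process; Hyperuniformity; Kernel estimation; Negative association; Stable polynomial.

## 1. INTRODUCTION

The kernel estimator of a point process intensity (Diggle 1985) makes sense whether or not the process is Poisson, but its accuracy depends heavily on the interaction between points. Cowling, Hall, and Phillips (1996) developed bootstrap confidence bands for the Poisson case. They suggested that for other processes, in the absence of stationarity or replication, one would have to model the dependence. The difficulty goes back to Bartlett (1964): a single pattern cannot in general distinguish clustering from varying intensity. Here we show that qualitative information about dependence is enough to construct bands. Over a large class of processes, ignorance of the dependence costs only a constant factor in width.

Finite-sample theory for bands is well developed for independent observations (see, e.g., Chernozhukov, Chetverikov, and Kato 2014). Bands for trends in time series (Wu and Zhao 2007; Zhou and Wu 2010) are asymptotic, and assume stationary or locally stationary errors with positive long-run variance. For hyperuniform point processes (Torquato 2018) that variance is zero, so even the order of magnitude of the estimation error is unknown. The fast convergence of linear statistics of such processes has been exploited in numerical integration (Bardenet and Hardy 2020), and the exponent governing it can be estimated under stationarity (Mastrilli, Błaszczyszyn, and Lavancier 2024). We know of no earlier band that adapts to it, nor of corresponding lower bounds for a varying intensity.

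Our approach rests on the observation that the error of a kernel estimator cannot be both large and smooth. A few bandwidths away from its highest peak, it has usually returned to an ordinary level. We prove that the distance of the estimate from local polynomials therefore bounds its maximum error, with high probability and up to constants. We then give lower bounds that hold at individual processes, rather than only in the worst case. Thus bands can adapt to unknown dependence, although they cannot in general adapt to unknown smoothness (Low 1997; Genovese and Wasserman 2008).

Several ingredients are borrowed. Replacing variance estimates by information about medians underlies the sign-test bands of Dümbgen and Johns (2004) and the intervals of Kuchibhotla, Balakrishnan, and Wasserman (2024). Combined with Bonferroni's inequality, that idea would require a logarithmically growing number of auxiliary estimates at each location. Our argument needs a fixed number. Our bandwidth rule is related to that of Lepski (1990), except that the bias bound is known and the noise level is not. We also use the theory of stable polynomials (Borcea, Brändén, and Liggett 2009) and its consequences for normal approximation (Michelen and Sahasrabudhe 2019; Eremenko and Fryntov 2021).

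Section 2 defines the bands, Section 3 gives examples, and Section 4 states the theory. Proofs are in the Appendix.

## 2. METHODOLOGY

### 2.1 Summary

Section 2.2 introduces the estimator and its roughness, and Section 2.3 the assumptions on dependence. A band for $E\hat\lambda$ is given in Section 2.4. Bands for $\lambda$ are given in Section 2.5 for a fixed bandwidth, and in Section 2.6 for an empirical one.

### 2.2 Estimate of Intensity

A point process $N=\{X_i\}$ with intensity $\lambda$ is observed on $\mathcal I=[0,1]^d$. Write $N(f)=\sum f(X_i)$, and measure distances in the maximum norm. Let $K$ be a continuous, symmetric probability density vanishing outside $(-1,1)^d$, let $1/h$ be an integer, and put

$$\hat\lambda_h(x)=h^{-d}\sum_i K\{(x-X_i)/h\},\qquad \xi_h=\hat\lambda_h-E\hat\lambda_h .$$

We omit the subscript $h$ when it is fixed. Let $\mathcal G_h=\{h,2h,\ldots,1-h\}^d$, let $\mathcal S$ be a closed set with $\mathcal G_h\subseteq\mathcal S\subseteq[h,1-h]^d$, and put $\|f\|=\max_{\mathcal S}|f|$. Unless stated otherwise, $\mathcal S=\mathcal G_h$.

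Fix positive integers $r$ and $L$, with $(L+2)h\le1$. A *block* is a cube of side $Lh$ with vertices in $\mathcal G_h$. The *roughness* of $f$ is

$$D(f)=\max_{Q}\ \min_{\pi}\ \max_{Q\cap\mathcal S}|f-\pi|,$$

where $Q$ ranges over blocks and $\pi$ over polynomials of degree at most $r$. It is a seminorm, and $D(f)\le\|f\|$. When several bandwidths are in use, $D$ and $\|\cdot\|$ refer to the bandwidth of their argument.

### 2.3 Assumptions on Dependence

Let $\beta_h(\kappa)$ be the least $\beta\ge0$ such that

$$P\{N(f_i)\in J_i,\ 1\le i\le m\}\le\prod_{i=1}^m P\{N(f_i)\in J_i\}+m\beta. \tag{1}$$

Here $m$ is arbitrary, the $J_i$ are half-lines all pointing the same way, and the $f_i$ are nonnegative continuous functions whose supports have diameter at most $\kappa h$ and are at least $h$ apart. This coefficient is at most the corresponding strong mixing coefficient. Being one-sided, it vanishes for negatively associated processes, however slowly their correlations decay.

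Our centering condition is that, for given $a>0$ and $0<p\le\frac12$,

$$P\{\xi_h(x)\le ah^{-d}\}\ge p,\qquad P\{\xi_h(x)\ge -ah^{-d}\}\ge p,\qquad x\in\mathcal G_h. \tag{2}$$

Neither (1) nor (2) requires a finite variance.

Stronger conclusions hold for the following class. A polynomial is *stable* if it is nonzero whenever all its arguments have positive imaginary part. Call a finite point process *strongly Rayleigh* if, for each finite partition of its state space, the law of the counts is a weak limit of laws whose generating functions are stable polynomials.

A *cluster* is a configuration of at most $k$ points of $\mathcal I$, possibly coincident, with diameter less than $h$. We write $N\in\mathcal R(k,h)$ if $N$ is the superposition of the clusters of a strongly Rayleigh process $\Xi$ on the space of clusters. For $k=1$ we write simply $\mathcal R_1$. Put

$$b=kh^{-d}\max K,$$

which bounds the effect of one cluster on $\hat\lambda$. By Lemma A.1, members of $\mathcal R(k,h)$ have $\beta_h(\kappa)=0$ and satisfy (2) with $p=\frac12$ and $ah^{-d}=3c_0b$, where $c_0$ is an absolute constant.

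### 2.4 Confidence Bands Before Bias Correction

Let $\alpha\in(0,1)$ be the desired coverage. Our first band is

$$\mathcal B_1:\quad \hat\lambda(x)\pm W_1,\qquad W_1=C_1\{D(\hat\lambda)+b\},$$

where $C_1$ depends only on $d$ and $\alpha$. It involves no resampling and no variance estimate.

### 2.5 Bias Correction

When a bound on bias is available, $C_1$ can be avoided. Let $V_1,\ldots,V_n$ be disjoint symmetric subsets of $\mathbb Z^d\setminus\{0\}$, each with $\nu$ elements. Define pilot estimates

$$\tilde\lambda_i(x)=\nu^{-1}\sum_{v\in V_i}\hat\lambda(x+3hv)$$

on the set $\mathcal G'$ of those $x\in\mathcal G_h$ for which all the arguments lie in $\mathcal G_h$. Suppose that for all $i$ and all $x\in\mathcal G'$,

$$P\{\tilde\lambda_i(x)\le\lambda(x)+B\}\ge p,\qquad P\{\tilde\lambda_i(x)\ge\lambda(x)-B\}\ge p. \tag{3}$$

In $\mathcal R(k,h)$ we may take $p=\frac12$, and $B$ equal to $3c_0b$ plus a bound on the biases of the pilots. The second band is

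$$\mathcal B_2:\quad \hat\lambda(x)\pm W_2,\qquad W_2=B+\max_i\max_{\mathcal G'}|\hat\lambda-\tilde\lambda_i| .$$

### 2.6 Bandwidth Choice and Corrections for Edge Effects

Given $s,A>0$, put $r=\max(1,\lceil s\rceil-1)$. Let $\Lambda(s,A)$ be the set of functions that, on every subcube of $\mathcal I$ of any side $t$, are within $At^s$ of a polynomial of degree at most $r$. It contains a Hölder ball of order $s$ and radius proportional to $A$.

Take $K(x)=\prod_i(1-|x_i|)_+$ and restrict $h$ to powers of 2. Let $h_0$ be the largest such value with $(L+2)h_0\le1$, and put $\tau_h=A\{(L+2)h\}^s$. Convolution with $K_h=h^{-d}K(\cdot/h)$ preserves the degree of a polynomial, so $D(E\hat\lambda_h)\le\tau_h$ for $\lambda\in\Lambda(s,A)$. Call $h$ *acceptable* if

$$D(\hat\lambda_h)+ah^{-d}\le2\tau_h .$$

Let $\hat h$ be the smallest $h$ such that $h,2h,\ldots,h_0$ are all acceptable, with $\hat h=h_0$ if $h_0$ is not acceptable. Thus we halve the bandwidth until the estimate is about to become rougher than $\lambda$ can explain. The value $\hat h$ lies in the finite set $\mathcal H=\{h_0\}\cup\{h<h_0: ah^{-d}\le2\tau_h\}$.

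To treat the edges, assign to each $x\in\mathcal I$ a block $Q$ within distance $h$ of it. Let $\hat\pi$ minimize $\max_{Q\cap\mathcal G_h}|\hat\lambda_h-K_h*\pi|$ over polynomials of degree at most $r$, and set $\check\lambda_h(x)=\hat\pi(x)$. The third band, defined on all of $\mathcal I$, is

$$\mathcal B_3:\quad \check\lambda_{\hat h}(x)\pm W_3,\qquad W_3=C_3\{D(\hat\lambda_{\hat h})+a\hat h^{-d}+\tau_{\hat h}\}.$$

## 3. EXAMPLES

The class $\mathcal R_1$ contains every finite collection of independent points, because the generating function is then a product of linear factors. This covers random samples, stratified samples, independently perturbed lattices and, as limits, Poisson processes. It also contains all determinantal processes with Hermitian trace-class kernel, by finite-rank approximation and Borcea et al. (2009, sec. 3). Attaching independent clusters of bounded size and diameter to these processes gives members of $\mathcal R(k,h)$.

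The band $\mathcal B_3$ applies more widely. Suppose that $\lambda$ and $A$ are of size $l$, where $l\to\infty$, and take $a=1$ and $p=\frac14$. Every $h\in\mathcal H$ is then at least of order $l^{-1/(s+d)}$, which is much larger than the spacing $l^{-1/d}$ between points.

For instance, consider a Poisson cluster process with parent intensity between two multiples of $l$, and with independent clusters drawn from a fixed law and scaled by $l^{-1/d}$. Let cluster size have three moments, and cluster diameter all moments. For large $l$, the Berry–Esseen theorem gives (2). Deleting clusters of diameter $h$ or more shows that $h^{-d}\beta_h(2)\to0$ uniformly on $\mathcal H$. The band needs no knowledge of the cluster law.

Table 1 shows what adaptation gains. It follows from Theorem 4.5 and formula (4), with $s=2$ and $A\asymp l$. In each dimension the same band $\mathcal B_3$ attains all the upper bounds shown.

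*Table 1. Order of the Least Expected Width of a Valid Band, Divided by $l$*

| $d$ | Process | Relative width |
|---|---|---|
| 1 | Poisson | $(l^{-1}\log l)^{2/5}$ |
| 1 | Sine | between $l^{-2/3}$ and $(l^{-1}\log l)^{2/3}$ |
| 2 | Poisson | $(l^{-1}\log l)^{1/3}$ |
| 2 | Determinantal, projection onto a disc of frequencies | $l^{-3/7}(\log l)^{2/7}$ |
| 2 | Ginibre | between $l^{-1/2}$ and $(l^{-1}\log l)^{1/2}$ |

Neither of our two general conditions can be omitted when $\alpha>\frac12$. Without a bound on $\beta_h$, we would admit the equal mixture of Poisson processes with intensities $l$ and $3l$. A band valid for all three processes has width at least $l$, with probability at least $2\alpha-1$, under one of the two Poisson laws. Without (2), we could add to a Poisson process a very sparse one whose points have enormous multiplicity. This leaves $\beta_h=0$ and hardly changes the law, yet raises the intensity arbitrarily, as in Bahadur and Savage (1956).

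## 4. THEORY

Our first result assumes no smoothness, stationarity, or lower bound on variance.

**Theorem 4.1.** There is a constant $C_1$, depending only on $d$ and $\alpha$, with the following property. For every $N\in\mathcal R(k,h)$, every $L\ge64dr^2$, and every set $\mathcal S$ allowed in Section 2.2,

$$P\{\|\hat\lambda-E\hat\lambda\|+D(E\hat\lambda)\le W_1\}\ge\alpha .$$

Moreover, $W_1\le C_1\{\|\xi\|+D(E\hat\lambda)+b\}$ for every realization.

Thus $\mathcal B_1$ covers $E\hat\lambda$ with room to spare, and that room often absorbs the bias. Take $r=1$, $\mathcal S=[h,1-h]^d$, and $\lambda=l\mu$, with $\mu$ fixed and twice continuously differentiable. Let $M_2$ be the maximum of $|u^{\rm T}\nabla^2\mu(x)u|$ over $x\in\mathcal I$ and $|u|\le1$. The bias is at most $\frac12lh^2M_2$, whereas a second difference with step $4hu$ gives $D(E\hat\lambda)\ge4lh^2\{M_2-o(1)\}$. Hence $\mathcal B_1$ covers $\lambda$ itself once $h$ is below a threshold depending on $\mu$.

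The next result shows that the width cannot be much improved at any process. For an arbitrary band, however centered, let $W$ denote its greatest width.

**Theorem 4.2.** Let $\alpha>\frac12$ and $\mathcal S=\mathcal G_h$. Suppose that a band covers $E\hat\lambda$ on $\mathcal G_h$ with probability at least $\alpha$ throughout $\mathcal R(k,h)$. Then at every process in $\mathcal R(k,h)$,

$$E(W)\ge c\,(E\|\xi\|+b),$$

where $c>0$ depends only on $d$ and $\alpha$.

So $\mathcal B_1$ is optimal up to a constant factor, simultaneously at all processes in the class for which $D(E\hat\lambda)\le E\|\xi\|+b$. Some such restriction is necessary. Nonrandom configurations belong to $\mathcal R_1$ and have $\xi=0$, and a band of width $O(b)$ at all of them would violate Theorem 4.2 at a dense Poisson process.

We turn to bands for $\lambda$ and to general processes.

**Theorem 4.3.** Assume (3). Put $\delta=(1-p)^n$ and $\kappa=2+6\max_i\max_{v\in V_i}|v|$.

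(a) The band $\mathcal B_2$ covers $\lambda$ on $\mathcal G'$ with probability at least

$$1-2\delta\{2+3^d\log(1/\delta)\}-2(n+2)h^{-d}\beta_h(\kappa).$$

(b) Let $N\in\mathcal R(k,h)$, and let $h\to0$ and $\nu\to\infty$ with $n$ fixed and $|\mathcal G'|\asymp h^{-d}$. Suppose that $\operatorname{var}\hat\lambda(x)\asymp\sigma^2$ uniformly on $\mathcal G_h$, that $b/\sigma=O(h^\varepsilon)$ for some $\varepsilon>0$, and that $B$ and the biases of the pilots are $o[\sigma\{\log(1/h)\}^{1/2}]$. Then $W_2/\max_{\mathcal G'}|\hat\lambda-\lambda|\to1$ in probability.

When $p=\frac12$ and $\beta_h(\kappa)=0$, ten pilots give 95% simultaneous coverage on the line, and twelve do so in the plane, whatever the value of $h$. Part (b) includes the Poisson model $\lambda=l\mu$ on the line, with $\mu$ positive and twice continuously differentiable, $h\asymp l^{-1/5}$, and $\nu$ increasing slowly.

**Theorem 4.4.** There are constants $L$, $C_3$, $C_4$, and $c_3>0$, depending only on $d$, $s$, $p$, and $\alpha$, such that the following hold for every point process with $\lambda\in\Lambda(s,A)$.

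(a) If (2) holds and $h^{-d}\beta_h(2)\le c_3$ for all $h\in\mathcal H$, then $\mathcal B_3$ covers $\lambda$ on all of $\mathcal I$ with probability at least $\alpha$.

(b) For every realization,

$$W_3\le C_4\min_{h\le h_0}\ (\|\xi_h\|+ah^{-d}+Ah^s),$$

the minimum being over powers of 2.

The bound in (b) involves the errors actually realized in the sample, so the band adjusts to whatever rate the process permits.

Our last result identifies that rate. Let $N$ be stationary on $\mathbb R^d$, with intensity $l>0$, and strongly Rayleigh on every bounded cube. Its pair correlation function $g$ is at most 1, and $w(dy)=l\{1-g(y)\}\,dy$ has mass at most 1. Place the remaining mass at infinity. We show in the Appendix that

$$\sigma_h^2\equiv\operatorname{var}\hat\lambda_h(x)\asymp lh^{-d}w_h,\qquad w_h=\int\min(1,|y|^2/h^2)\,w(dy). \tag{4}$$

Let $h_*$ be the largest power of 2, not exceeding $h_0$, for which $\sigma_h\{\log(1/h)\}^{1/2}\ge Ah^s$. Call a band *valid* if it covers $\lambda$ on $\mathcal I$ with probability at least $\alpha$ for every process in $\mathcal R_1$ with $\lambda\in\Lambda(s,A)$. The band $\mathcal B_3$, with $p=\frac12$ and $a=3c_0$, is valid.

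**Theorem 4.5.** Let $\alpha>\frac12$. There are positive constants $c$, $C$, $h_1$, and $A_1$, depending only on $d$, $s$, and $\alpha$, such that the following hold at every such stationary process, provided that $h_*\le h_1$ and $A\ge A_1$.

(a) If $Ah_*^{s+d}\ge\log(1/h_*)$, then every valid band has $E(W)\ge cAh_*^s$, and $E(W_3)\le CAh_*^s$.

(b) Otherwise every valid band has $E(W)\ge cA^{d/(s+d)}$, and $E(W_3)\le CA^{d/(s+d)}(\log A)^{s/(s+d)}$.

The provisos hold when $A\asymp l\to\infty$. If also $w_h\asymp(l^{1/d}h)^{-\gamma}$ for $lh^d\ge1$, where $0\le\gamma<d$, then case (a) applies and the optimal relative width is of order

$$\big(l^{-1-\gamma/d}\log l\big)^{s/(2s+d+\gamma)} .$$

The Poisson process has $\gamma=0$, and the disc process in Table 1 has $\gamma=1$. The sine and Ginibre processes have $\gamma=d$ and fall under (b).

The main difficulty in the lower bound is that the alternative processes must remain strongly Rayleigh and also have smooth intensities. Lemma A.4 shows that exponential tilting achieves both.

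## 5. CONCLUSIONS

A model of dependence is not needed to set confidence bands for a varying intensity from one realization. Given a smoothness bound, one-sided mixing and a centering condition suffice. For strongly Rayleigh processes and bounded clusters built on them, a band for $E\hat\lambda$ needs no smoothness at all. The widths adapt to the unknown dependence, and are optimal in the senses of Theorems 4.2 and 4.5.

Our guarantees are lower bounds on coverage, and we do not claim asymptotically exact coverage. The constants obtained for $\mathcal B_1$ and $\mathcal B_3$ are large, so $\mathcal B_2$ is the version best suited to direct use. We have not determined whether the logarithm in Theorem 4.5(b) is needed.

## APPENDIX: PROOFS

### A.1 Three Lemmas

The first lemma collects consequences of known results.

**Lemma A.1.** Let $\Xi$ be strongly Rayleigh.

(a) Let $U_1,\ldots,U_m$ be disjoint sets. Let $T_i$ be a finite-valued supremum or infimum of countably many variables $\Xi(f)+\text{const}$, with each $f$ bounded, nonnegative, and zero off $U_i$. Then $T_1,\ldots,T_m$ are negatively associated.

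(b) For bounded $f$, the law with density proportional to $e^{\Xi(f)}$ is strongly Rayleigh.

(c) Let $|f|\le b$, $X=\Xi(f)-E\Xi(f)$, $\sigma^2=\operatorname{var}X>0$, and $\Psi(t)=\log Ee^{tX}$. For an absolute constant $c_0$, and with $\Phi$ the standard normal distribution function,

$$\Psi''(t)\le e^{c_0b|t-t'|}\Psi''(t'),\qquad \sup_y|P(X\le\sigma y)-\Phi(y)|\le c_0b/\sigma .$$

*Proof.* Suppose first that all functions are constant on the cells of a partition whose counts have a stable generating polynomial. Such counts are distributed as sums over disjoint groups of negatively associated Bernoulli variables, and the homogenization of the polynomial is stable (Borcea et al. 2009, secs. 4.1–4.2). The first fact gives (a). Positive scaling of the arguments preserves stability, which gives (b).

A homogeneous stable polynomial is also nonzero when all its arguments lie in the open right half-plane. Hence $Ee^{zX}\ne0$ for $|\operatorname{Im}z|<\pi/(2b)$. Theorems 1 and 2 of Eremenko and Fryntov (2021) imply the following for a bounded variable whose moment generating function has no zeros in $|\operatorname{Im}z|<\Delta$: its third cumulant is at most $C\sigma^2/\Delta$ in modulus, and its Kolmogorov distance from normality is at most $C/(\sigma\Delta)$, with $C$ absolute. Applying the first bound to each tilted law gives $|\Psi'''|\le c_0b\Psi''$, and (c) follows.

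Under a stable law, the count in any set has a real-rooted generating polynomial, and so is a sum of independent Bernoulli variables. Along a weakly convergent sequence of such laws, exponential moments are therefore bounded. All the assertions thus pass to weak limits, and then to general functions by approximation. ∎

We use two consequences of (c). First,

$$P(X\le3c_0b)\ge\tfrac12,\qquad P(X\ge-3c_0b)\ge\tfrac12 .$$

This follows from Cantelli's inequality if $\sigma\le3c_0b$, and otherwise from $\Phi(y)\ge\frac12+y/3$ on $[0,1]$. Second, $\Psi(t)\le2\sigma^2t^2$ for $|t|\le1/(c_0b)$. So for $M\ge2$ such variables, with variances at most $\sigma^2$,

$$E\max_j|X_j|\le C\{\sigma(\log M)^{1/2}+b\log M\}. \tag{A.1}$$

The next lemma says that selecting the location of a maximum costs little, however many locations there are.

**Lemma A.2.** Let variables $T_1,\ldots,T_M$ be divided into $q$ classes, let $F_1,\ldots,F_M$ be events, and let $0<\delta<1$. Suppose that whenever each $E_j$ is $\{T_j>u\}$ or $\{T_j\ge u\}$, with $u\ge-\infty$,

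$$P\Big(\bigcap_{j\in J}E_j^c\Big)\le\prod_{j\in J}P(E_j^c)+M\beta,\qquad P(E_j\cap F_j)\le\delta P(E_j)+\beta'$$

for every class $J$ and index $j$. Then, except with probability at most $\delta\{2+q\log(1/\delta)\}+M(\beta+\beta')$, there is an index $j$ maximizing $T_j$ for which $F_j$ does not occur.

*Proof.* Put $t=q\log(1/\delta)$. If $M\le t$, take $u=-\infty$ and sum the second inequality.

Otherwise choose $u$ with $\sum P(T_j>u)\le t\le\sum P(T_j\ge u)$. Changing strict inequalities to weak ones, one at a time, gives events with $t\le\sum P(E_j)\le t+1$. Some class contributes at least $t/q$ to this sum, so the probability that no $E_j$ occurs is at most $\delta+M\beta$. If any $E_j$ occurs, then one occurs at a maximizing index. Finally, $\sum P(E_j\cap F_j)\le(t+1)\delta+M\beta'$. ∎

**Lemma A.3.** Let $m\ge1$ and $L\ge16dr^2m$. If $f$ is continuous, $x,v\in\mathcal S$, $f(x)=\|f\|$, and $|x-v|\le mh$, then

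$$\|f\|\le4D(f)+2f(v).$$

*Proof.* Take a block $Q$ containing $x$ and $v$, and a best polynomial approximation $\pi$ to $f$ on $Q\cap\mathcal S$. Then $|\pi|\le2\|f\|$ on that set. By Markov's inequality for derivatives, $\pi$ has Lipschitz constant at most $2dr^2(Lh)^{-1}\max_Q|\pi|$ on $Q$. Each point of $Q$ is within $h/2$ of a grid point in $Q$, so $\max_Q|\pi|\le4\|f\|$. Hence $|\pi(x)-\pi(v)|\le\frac12\|f\|$, and $f(x)-f(v)\le2D(f)+\frac12\|f\|$. ∎

### A.2 Proof of Theorem 4.1

The bound on $W_1$ is the triangle inequality. For coverage, put $\sigma^2=\max_{\mathcal S}\operatorname{var}\hat\lambda(x)$, which we may assume positive, and let $z>1$. We prove three inequalities.

*Step 1.* Divide $[h,1-h]^d$ into closed cells of side $h$. Sort them into $4^d$ classes, so that cells of the same class are at least $3h$ apart. For cell $j$, choose $v_j\in\mathcal G_h$ at distance $3h$ from the cell and within $4h$ of all its points. No cluster contributes to $\hat\lambda$ at two points that are $3h$ or more apart.

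Let $T_j$ be the maximum of $\xi$ over the part of $\mathcal S$ in cell $j$, and let $F_j=\{\xi(v_j)>z\sigma\}$. By Lemma A.1(a) and Chebyshev's inequality, Lemma A.2 applies with $\delta=z^{-2}$ and $\beta=\beta'=0$. It applies equally to $-\xi$. Lemma A.3 with $m=4$ now gives

$$\|\xi\|\le4D(\xi)+2z\sigma, \tag{A.2}$$

except with probability at most $4z^{-2}(1+4^d\log z)$.

*Step 2.* By the Hahn–Banach theorem, for each continuous $f$ there is a signed measure $\chi$ on some $Q\cap\mathcal S$ that has total variation at most 1, annihilates polynomials of degree at most $r$, and satisfies $\int f\,d\chi=D(f)$. Any such measure has $|\int\hat\lambda\,d\chi|\le D(\hat\lambda)$ and $\operatorname{var}\int\hat\lambda\,d\chi\le\sigma^2$. Taking $f=E\hat\lambda$ gives

$$D(E\hat\lambda)\le D(\hat\lambda)+z\sigma, \tag{A.3}$$

except with probability at most $z^{-2}$.

*Step 3.* Let $x_0$ maximize the variance, and take $f(v)=\operatorname{cov}\{\hat\lambda(x_0),\hat\lambda(v)\}$. Then $f(x_0)=\|f\|=\sigma^2$, and $f(v_j)\le0$ for a cell $j$ containing $x_0$. Lemma A.3 gives $D(f)\ge\sigma^2/4$.

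Let $\chi$ be the corresponding measure and $Y=\int\hat\lambda\,d\chi$. Since $\operatorname{cov}\{\hat\lambda(x_0),Y\}=D(f)$, the standard deviation of $Y$ is at least $\sigma/4$. Also, $Y$ is a linear statistic of $\Xi$ whose summands are bounded by $b$. By Lemma A.1(c), whatever the mean of $Y$,

$$P(|Y|\le\sigma/z)\le4/z+8c_0b/\sigma .$$

Recall that $|Y|\le D(\hat\lambda)$. Treating the case $\sigma\le zb$ separately, we obtain

$$\sigma\le z\{D(\hat\lambda)+b\}, \tag{A.4}$$

except with probability at most $(4+8c_0)/z$.

Choose $z$ so that the three exceptional probabilities total at most $1-\alpha$. Because $D(\xi)\le D(\hat\lambda)+D(E\hat\lambda)$, (A.2)–(A.4) give the theorem with $C_1=9+7z^2$. ∎

### A.3 Proof of Theorem 4.2

Put $\eta=\alpha-\frac12$, and let $P$ be the given law. We use the standard reduction to testing against a mixture. Suppose that the band has coverage $\alpha$ at $P$ and at laws $P_j$, that a mixture of the $P_j$ is within total variation $\eta$ of $P$, and that the target curve of each $P_j$ differs somewhere from that of $P$ by at least $u$. With $P$-probability at least $\alpha-\eta$, the band contains one of the alternative curves. With probability at least $2\alpha-1-\eta=\eta$, it contains the true curve as well. Hence

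$$E(W)\ge\eta u. \tag{A.5}$$

Adding, with probability $\eta$, a suitably placed cluster of $k$ coincident points gives $E(W)\ge\eta^2b$. It therefore suffices to show that for each $u\ge b$, either (A.5) holds or $E\|\xi\|\le Cu$, where $C=C(d,\alpha)$.

Divide $\mathcal G_h$ into $3^d$ classes of points at least $3h$ apart. Fix a class $\{x_j\}$ and a sign, and put $X_j=\pm\xi(x_j)$, with cumulant generating function $\Psi_j$. Discard those $j$ for which $X_j\le u$ almost surely. For the others choose $t_j>0$ with $\Psi_j'(t_j)=u$, and let $P_j$ have density $Z_j=\exp\{t_jX_j-\Psi_j(t_j)\}$. This law is in $\mathcal R(k,h)$, and it moves $E\hat\lambda(x_j)$ by $u$.

The Kullback–Leibler divergence of $P_j$ from $P$ is at most $t_ju$. If some $t_ju\le\eta^2$, then Pinsker's inequality gives (A.5). Assume therefore that every $t_ju>\eta^2$. By Lemma A.1(c),

$$u=\int_0^{t_j}\Psi_j''\ge\Psi_j''(t_j)\int_0^{\eta^2/u}e^{-c_0bt}\,dt\ge\Psi_j''(t_j)\,e^{-c_0}\eta^2/u .$$

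Under $P_j$, then, $X_j$ has mean $u$ and variance at most $e^{c_0}u^2/\eta^2$. So $P_j(X_j>y_0u)\le\eta/2$ for some $y_0$ depending only on $\eta$.

Put $\omega_j=\exp\{\Psi_j(t_j)-t_jy_0u\}$, $\Omega=\sum\omega_j$, and $\bar Z_j=\min(Z_j,1/\omega_j)$. Then $E\bar Z_j\ge1-\eta/2$ and $E\bar Z_j^2\le1/\omega_j$. By Lemma A.1(a), the $\bar Z_j$ have nonpositive covariances. The total variation distance of $\sum\omega_jP_j/\Omega$ from $P$ is therefore at most

$$E\Big(1-\Omega^{-1}\sum\omega_j\bar Z_j\Big)_+\le\eta/2+\Omega^{-1/2}.$$

If $\Omega\ge4/\eta^2$, we again have (A.5). Otherwise, for $y\ge y_0$,

$$\sum_jP(X_j>yu)\le\sum_j\omega_je^{-t_ju(y-y_0)}\le4\eta^{-2}e^{-\eta^2(y-y_0)} .$$

Unless (A.5) holds, this bound is true for every class and both signs. Summing, and integrating over $y$, gives $E\|\xi\|\le Cu$. ∎

### A.4 Proof of Theorem 4.3

For (a), apply Lemma A.2 to $T_j=\hat\lambda(x_j)-\lambda(x_j)$, for $x_j\in\mathcal G'$, with $3^d$ classes. Let $F_j$ be the event that all $n$ pilots at $x_j$ exceed $\lambda(x_j)+B$. By (1) and (3), the hypotheses hold with $\beta=\beta_h(\kappa)$ and $\beta'=(n+1)\beta$. If $F_j$ fails at a maximizing index, then $\max T_j\le W_2$. The same argument applies to $-T_j$.

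For (b), put $\rho=\sigma\{\log(1/h)\}^{1/2}$. By negative correlation, each pilot has variance $O(\sigma^2/\nu)$. So (A.1) gives $\max_i\max_{\mathcal G'}|\tilde\lambda_i-\lambda|=o_p(\rho)$, whence $W_2=\max_{\mathcal G'}|\hat\lambda-\lambda|+o_p(\rho)$.

It remains to show that this maximum exceeds a fixed multiple of $\rho$ with probability tending to 1. Some class contains at least $|\mathcal G'|/(2\cdot3^d)$ points at which the bias of $\hat\lambda$ has a common sign, say nonnegative. Let $\varepsilon'=\frac12\min(\varepsilon,d)$. By Lemma A.1(c), for small $h$, each $\xi(x)$ exceeds $\{\varepsilon'\log(1/h)\}^{1/2}$ standard deviations with probability at least $h^{\varepsilon'}$. By negative association, the probability that this happens at none of those points is at most $\exp(-ch^{\varepsilon'-d})\to0$. ∎

### A.5 Proof of Theorem 4.4

*Two deterministic facts.* In each coordinate the triangular kernel satisfies

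$$K_{2h}=\tfrac14K_h(\cdot-h)+\tfrac12K_h+\tfrac14K_h(\cdot+h).$$

Hence, for $h'\le h$ and $x\in\mathcal G_h$, the value $\xi_h(x)$ is a convex combination of values $\xi_{h'}(v)$ with $v\in\mathcal G_{h'}$ and $|v-x|<h$. In particular, $\|\xi_h\|\le\|\xi_{h'}\|$, and each $v$ enters at most $2^d$ of these combinations.

Next, let $\pi$ be within $\tau_h$ of $\lambda$ on the $h$-neighborhood of a block $Q$. By the definition of $\hat\pi$,

$$\max_{Q\cap\mathcal G_h}|K_h*(\hat\pi-\pi)|\le2(\|\xi_h\|+\tau_h).$$

The left side is a norm of the polynomial $\hat\pi-\pi$. Rescaling by $h$ and using the equivalence of norms in finite dimensions, we obtain

$$\sup_{\mathcal I}|\check\lambda_h-\lambda|\le C(d,r,L)\,(\|\xi_h\|+\tau_h). \tag{A.6}$$

*Choice of constants.* Put $\varepsilon=(1-\alpha)/3$. Choose $n$ so that $\delta=(1-p)^n$ satisfies $2\delta\{2+3^d\log(1/\delta)\}\le\varepsilon/2$. Set

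$$c_3=\frac{\varepsilon}{4(n+2)},\qquad n_1=\lceil2\cdot3^d\varepsilon^{-1}\log(2/\varepsilon)\rceil,\qquad m=\max(3n,2^dn_1),\qquad L=16dr^2m .$$

*One bandwidth.* Fix $h\in\mathcal H$. For each $x_j\in\mathcal G_h$, choose $n$ grid points at distances $3h,6h,\ldots,3nh$ along a coordinate ray. Let $F_j$ be the event that $\xi_h>ah^{-d}$ at all of them. Apply Lemma A.2 as in Section A.4, to both $\xi_h$ and $-\xi_h$, and then Lemma A.3. This gives

$$P\{\|\xi_h\|\le4D(\xi_h)+2ah^{-d}\}\ge1-\varepsilon. \tag{A.7}$$

*Proof of (a).* By (A.6), it suffices to show that with probability at least $1-3\varepsilon$,

$$\|\xi_{\hat h}\|\le28\{D(\hat\lambda_{\hat h})+a\hat h^{-d}+\tau_{\hat h}\}. \tag{A.8}$$

Recall that $D(\xi_h)\le D(\hat\lambda_h)+\tau_h$. If no bandwidth is acceptable with probability greater than $2\varepsilon$, then $P(\hat h\ne h_0)\le2\varepsilon$, and (A.7) gives (A.8).

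Otherwise let $h'$ be the smallest bandwidth that is acceptable with probability greater than $2\varepsilon$. It is nonrandom, it lies in $\mathcal H$, and $P(\hat h<h')\le2\varepsilon$. When $h'$ is acceptable and the event in (A.7) occurs, $\|\xi_{h'}\|\le12\tau_{h'}$. This inequality therefore has probability greater than $\varepsilon$. By (1), for each of the $3^d$ classes $J$ and each sign,

$$\varepsilon<\exp\Big[-\sum_{x\in J}P\{\pm\xi_{h'}(x)>12\tau_{h'}\}\Big]+c_3 .$$

Each of these sums is thus at most $\log(2/\varepsilon)$. By Markov's inequality, with probability at least $1-\varepsilon$ there are at most $n_1$ grid points at which $|\xi_{h'}|>12\tau_{h'}$.

On that event, for every $h\ge h'$, there are at most $2^dn_1\le m$ points of $\mathcal G_h$ at which $|\xi_h|>12\tau_{h'}$. Some grid point within $mh$ of a maximizer of $|\xi_h|$ is not among them. Lemma A.3 gives, simultaneously for all $h\ge h'$,

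$$\|\xi_h\|\le4D(\xi_h)+24\tau_{h'}\le4D(\hat\lambda_h)+28\tau_h .$$

This proves (A.8).

*Proof of (b).* Fix $h\le h_0$ and put $T=\|\xi_h\|+ah^{-d}+\tau_h$. If some $h'\ge h$ is not acceptable, then $2\tau_{h'}<\|\xi_{h'}\|+\tau_{h'}+ah'^{-d}$, so that $\tau_{h'}\le T$.

If $h_0$ is not acceptable, this gives $W_3\le3C_3T$. Otherwise $W_3\le3C_3\tau_{\hat h}$. In that case either $\hat h\le h$, so that $\tau_{\hat h}\le T$, or $\hat h/2\ge h$ is not acceptable, so that $\tau_{\hat h}\le2^sT$. ∎

### A.6 Proof of Theorem 4.5

Counts in disjoint sets have nonpositive covariance, and each count has variance at most its mean. The second factorial moment measure is therefore dominated by $l^2$ times Lebesgue measure. So $g$ exists, is symmetric, and lies in $[0,1]$. Nonnegativity of the variance of the count in a large cube shows that $l\int(1-g)\le1$.

We extend a function that is constant outside a compact set to the point at infinity by that constant. For compactly supported $f$,

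$$\operatorname{var}N(f)=l\int w(dy)\int f(x)\{f(x)-f(x+y)\}\,dx .$$

If $f$ is fixed, Lipschitz, and nonzero, then by Plancherel's theorem the inner integral is of exact order $\min(1,|y|^2)$. Hence

$$\operatorname{var}N\{f(\cdot/h)\}\asymp lh^dw_h, \tag{A.9}$$

with constants depending only on $f$. This proves (4).

Fix a nonzero, nonnegative, infinitely differentiable function $\phi$ supported in $(-1,1)^d$. Tilting a Poisson process by $t\phi$ changes its intensity by an amount of order $tl$. We need the smaller order $tlw_h$, for the intensity and for its derivatives.

**Lemma A.4.** Let $\theta=t\phi\{(\cdot-x_0)/h\}$. There are $t_0,C>0$, depending only on $\phi$ and $r$, such that for $0\le t\le t_0$ the law with density proportional to $e^{N(\theta)}$ has an intensity $\lambda_\theta$ satisfying

$$|\partial^m(\lambda_\theta-l)|\le Ctlw_hh^{-|m|},\qquad |m|\le r+1 .$$

*Proof.* Let $E^!$ denote expectation under the reduced Palm distribution at the origin. For positive continuous $z$, constant outside a compact set, put

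$$R(z)=z(\infty)\,\frac{E\prod_i\{z(X_i)/z(\infty)\}}{E^!\prod_i\{z(X_i)/z(\infty)\}} .$$

Campbell's formula and stationarity give

$$\lambda_\theta(x)=l/R(1+\psi_x),\qquad \psi_x(y)=e^{\theta(x+y)-\theta(x)}-1. \tag{A.10}$$

Write $R(1+\zeta\psi)=1+\sum_{n\ge1}\zeta^nR_n(\psi)$, where $R_n$ is a homogeneous polynomial of degree $n$ in $\psi$. The reduced Palm intensity is $lg$, so $R_1(\psi)=\int\psi\,dw$. We claim that for real $\psi$,

$$|R_n(\psi)|\le\|\psi\|_\infty^{n-2}R_1(\psi^2),\qquad n\ge2. \tag{A.11}$$

Consider first the finite-dimensional analog. Let $H$ be a homogenized stable generating polynomial that depends on its first argument, and put $R=\partial_1H(1)\,H/\partial_1H$. This function is homogeneous of degree 1, and $R(1)=1$. If the other arguments lie in the upper half-plane, then the zeros of $H$ in its first argument lie in the closed lower half-plane. Hence $\operatorname{Im}R>0$ when all the arguments lie in the upper half-plane.

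The real rational function $u\mapsto R(u+\psi)=uR(1+\psi/u)$ thus preserves the upper half-plane, and so has the form

$$u+R_1(\psi)-\sum_i\frac{c_i}{u-u_i},\qquad c_i>0,\quad u_i\in\mathbb R .$$

Here $|u_i|\le\|\psi\|_\infty$, because $\partial_1H$ is nonzero when its arguments all have the same sign. Comparing coefficients gives $R_n(\psi)=-\sum c_iu_i^{n-2}$ for $n\ge2$. In particular, $R_2\le0$ and $|R_n|\le\|\psi\|_\infty^{n-2}|R_2|$.

To bound $|R_2|$, we use an inversion familiar from the theory of operator means (Kubo and Ando 1980). The function $1/R(1/z)$ is also homogeneous of degree 1 and preserves the upper half-plane, so its second coefficient is nonpositive. That coefficient equals $R_1(\psi)^2-R_1(\psi^2)-R_2(\psi)$. Hence $|R_2(\psi)|\le R_1(\psi^2)$, which proves (A.11) in finite dimensions.

The inequality passes to weak limits as in Lemma A.1. Now partition a large cube into small cells, with the first containing the origin, and approximate $\psi$ by step functions. With the homogenizing variable set equal to 1, the ratio $\partial_1H(z)/\partial_1H(1)$ becomes the average of $E^!\prod z(x+X_i)$ over $x$ in the first cell. Counts have all exponential moments, under $E$ and hence under $E^!$. As the cells shrink, dominated convergence therefore gives convergence to $R(1+\zeta\psi)$, uniformly for complex $\zeta$ near 0. This proves (A.11). By analytic continuation, the series represents $R(1+\psi)$ whenever $\|\psi\|_\infty<1$.

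Define the norm

$$\|\psi\|_*=\max\Big\{\|\psi\|_\infty,\ \Big(w_h^{-1}\!\int\psi^2dw\Big)^{1/2},\ w_h^{-1}\Big|\int\psi\,dw\Big|\Big\}.$$

Then $|R_n(\psi)|\le w_h\|\psi\|_*^n$ for all $n\ge1$. By polarization, the associated symmetric $n$-linear form has norm at most $e^nw_h$.

For $t\le1$, the function $f=\partial_x^m\psi_x$ vanishes at $y=0$, and $f$, $h\nabla f$, and $h^2\nabla^2f$ are bounded by $C_mth^{-|m|}$. Therefore, after enlarging $C_m$,

$$|f(y)|\le C_mth^{-|m|}\min(1,|y|/h),\qquad |f(y)+f(-y)|\le C_mth^{-|m|}\min(1,|y|^2/h^2).$$

Since $w$ is symmetric, $\|\partial_x^m\psi_x\|_*\le C_mth^{-|m|}$ for every $m$. For small $t$ we may thus differentiate the series term by term, obtaining, for $|m|\le r+1$,

$$|\partial_x^m\{R(1+\psi_x)-1\}|\le w_hh^{-|m|}\sum_{n\ge1}n^{|m|}(Ct)^n\le C'tw_hh^{-|m|}.$$

As $w_h\le1$, we have $R(1+\psi_x)\ge\frac12$ for small $t$. The lemma follows from (A.10). ∎

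*Lower bound in (a).* Put $h=h_*$ and $v=lh^dw_h$, and define $t$ by $tv=\varepsilon Ah^{s+d}$, where $\varepsilon>0$ is a small constant. By (4) and the definition of $h_*$, we have $v\log(1/h)\ge cA^2h^{2s+2d}$. Together with the hypothesis of (a), this gives

$$t^2v\le C\varepsilon^2\log(1/h),\qquad t\le C\varepsilon .$$

Choose $M\ge(4h)^{-d}$ points $x_j\in\mathcal G_h$, at least $3h$ apart. Put $\phi_j=\phi\{(\cdot-x_j)/h\}$, and let $P_j\in\mathcal R_1$ have density $Z_j$ proportional to $e^{tN(\phi_j)}$. By Lemma A.4, its intensity $\lambda_j$ satisfies

$$|\partial^m(\lambda_j-l)|\le C\varepsilon Ah^{s-|m|},\qquad |m|\le r+1 .$$

Approximate $\lambda_j$ by a Taylor polynomial on cubes of side at most $h$, and by $l$ on larger cubes. Since $r+1\ge s$, this shows that $\lambda_j\in\Lambda(s,A)$ for small $\varepsilon$.

Let $\Psi$ be the cumulant generating function of $N(\phi_j)-EN(\phi_j)$. By Lemma A.1(c) and (A.9),

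$$\int\phi_j(\lambda_j-l)=\Psi'(t)\ge ctv,\qquad EZ_j^2\le e^{\Psi(2t)}\le e^{Ct^2v}\le h^{-d/2},$$

again for small $\varepsilon$. The first relation gives $\sup_{\mathcal I}|\lambda_j-l|\ge c\varepsilon Ah^s$. The second, with Lemma A.1(a), gives $\operatorname{var}(M^{-1}\sum Z_j)\le4^dh^{d/2}$. If $h_1$ is small, the uniform mixture of the $P_j$ is therefore within total variation $\eta$ of $P$, and (A.5) completes the argument.

*Lower bound in (b).* With probability $\eta$, add one independent point whose density is proportional to $\phi\{(\cdot-x_0)/h\}$. Here $x_0$ is the center of $\mathcal I$ and $h=CA^{-1/(s+d)}$. If $C$ and then $A_1$ are large enough, the new intensity lies in $\Lambda(s,A)$. Its greatest difference from $l$ is of order $h^{-d}\asymp A^{d/(s+d)}$, so (A.5) applies.

*Upper bounds.* Take $h_1<h_0$. By Theorem 4.4(b), (A.1), and the definition of $h_*$, every power of 2 with $h_*<h\le h_0$ satisfies

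$$E(W_3)\le C\{Ah^s+h^{-d}\log(1/h)\}.$$

In case (a), take $h=2h_*$. In case (b), take the smallest power of 2 for which $Ah^{s+d}\ge\log(1/h)$. It exceeds $h_*$, is of order $(A^{-1}\log A)^{1/(s+d)}$, and is at most $h_0$ if $A_1$ is large. ∎
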